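# The approximation threshold of permutation synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation synchronization takes tentative matchings between all pairs of $m$ sets of $n$ objects and seeks consistent matchings that keep as many tentative matches as possible. We determine how well this can be done on arbitrary input. If the best solution keeps a fraction $\mathrm{opt}$ of the matches, then for every $\varepsilon>0$ an algorithm polynomial in $m$ and $n$ keeps a fraction $\rho_*\mathrm{opt}-\varepsilon$. No larger constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant $\rho_*$ is given by a variational formula arising from a random assignment problem, and lies between $0.432$ and $0.499$. If objects may be left unmatched, the threshold is exactly $1/2$.

## 1 Introduction

Matchings computed separately for each pair of images, shapes or graphs in a collection rarely agree with one another. Pachauri, Kondor and Singh [1] proposed to repair them jointly, by finding the consistent system of permutations that agrees best with the input. They noted that this optimization problem is hard, relaxed it to an eigenvector computation, and studied the relaxation under Gaussian noise.

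Most later theory also assumes a ground truth, observed with random errors [3, 4, 5, 6] or with a limited amount of adversarial corruption [2, 7]. Much less is known about the optimization problem itself. Matching along a star or a tree has guarantees under metric or statistical assumptions [8, 9], but for general rewards the best star guarantees only $2/m$ of the optimum. For fixed $n$, additive approximation schemes for dense constraint satisfaction apply [10, 11]. For fixed $m$, a ratio of $1/3$ can be extracted from work on combinatorial auctions [12]. When both parameters grow, we know of no earlier guarantee proportional to the optimum.

In this paper we give such a guarantee and prove that its constant is best possible. The algorithm optimizes over distributions of *tracks*, each of which picks one object from every set. It gives each of $n$ reference slots a few random tracks and settles conflicts by a local auction. The hardness proof constructs instances on which no synchronization does better than the best such auction. Both arguments lead to the same formula.

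Several ingredients come from elsewhere. Our relaxation is a multimarginal transport problem [13] and a relative of the cluster LP for correlation clustering [14]. We solve it using the exhaustive sampling of [10, 11]. The rounding for partial matchings is that of [14, 15]. The auction adapts Aldous's treatment of random assignment [16], and a variational formula for unweighted matchings appears in [17]. The hardness proof combines Feige's covering construction [18, 19] with the interpolation method for spin glasses [20, 21]. The new steps are to run the auction coherently in all $m$ sets, and to use the soundness of a covering instance as the convexity inequality that interpolation requires.

## 2 Synchronizing arbitrary permutations

Let $X_1,\dots,X_m$ be disjoint sets of $n$ objects each. The input consists of nonnegative matrices $T_{ij}=T_{ji}^\top$ for $i\ne j$, where $T_{ij}(u,v)$ is the reward for matching $u\in X_i$ to $v\in X_j$. We call the input *normalized* if all row and column sums are at most one. This covers permutation matrices, soft assignments, and the zero rows used in [1] for occlusion.

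A *partial synchronization* is a partition of $X_1\cup\dots\cup X_m$ into classes, each containing at most one object of each set. We write $u\sim v$ for objects in the same class. The synchronization is *full* if it has exactly $n$ classes. Numbering these classes gives bijections $\sigma_i\colon[n]\to X_i$ and consistent matchings $\tau_{ji}=\sigma_j\sigma_i^{-1}$. The value of a synchronization is

$$\mathrm{val}=\frac1{nm(m-1)}\sum_{i\ne j}\ \sum_{u\in X_i,\ v\in X_j,\ u\sim v}T_{ij}(u,v).\tag{1}$$

Let $\mathrm{opt}$ and $\mathrm{opt}^\circ$ be the largest values of full and of partial synchronizations. Up to scaling and an additive constant, finding $\mathrm{opt}$ is problem (5) of [1]. For permutation inputs, $1-\mathrm{val}$ is the normalized Hamming loss, their problem (3).

### 2.1 The threshold

Let $F$ be the distribution function of a law on $[0,1]$, and let $\xi_1,\xi_2,\dots$ be independent with this law. For a *profile* $a\in[0,1]^r$, define

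$$S(a,F)=\mathbb E\max(0,\,a_1-\xi_1,\dots,a_r-\xi_r),\qquad \Psi(F)=\int_0^1\psi(F(x))\,dx,$$

where $\psi(f)=1-f+f\ln f$. Thus $S$ is the surplus of a buyer who may take one of $r$ items with values $a_k$ and prices $\xi_k$. Set

$$\rho_*=\sup_{r,\,\nu}\ \inf_F\ \Big\{\mathbb E_{a\sim\nu}\big[2S(a,F)-\|a\|^2\big]+2\Psi(F)\Big\},\tag{2}$$

where $r\ge1$ and $\nu$ ranges over probability measures on $[0,1]^r$.

**Theorem 1.** *For every $\varepsilon>0$, a randomized polynomial-time algorithm finds, on any normalized input, a full synchronization of expected value at least $\rho_*\mathrm{opt}-\varepsilon$. Another finds a partial synchronization of expected value at least $\mathrm{opt}^\circ/(2-\mathrm{opt}^\circ)-\varepsilon$.*

**Theorem 2.** *For every $\varepsilon>0$ there is $v_0>0$ such that it is NP-hard, under randomized reductions, to distinguish the following cases, even when every $T_{ij}$ is a permutation matrix:*

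- *$\mathrm{opt}\ge v_0$;*
- *$\mathrm{opt}\le(\rho_*+\varepsilon)v_0$ and $\mathrm{opt}^\circ\le(\tfrac12+\varepsilon)v_0$.*

So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the coefficients $\rho_*$ and $1/2$ are the largest achievable with arbitrarily small additive error. It also follows that the Hamming loss has no polynomial-time approximation scheme, even though all pairs are observed. For fixed $m$, neither normalization nor additive error is needed.

**Theorem 3.** *For every fixed $m$ and $\varepsilon>0$, and arbitrary nonnegative rewards, randomized polynomial-time algorithms achieve expected values $(\rho_*-\varepsilon)\,\mathrm{opt}$ and $\mathrm{opt}^\circ/2$ for the two problems. Conversely, for every $\varepsilon>0$ there is a fixed $m$ at which the ratio $1/2+\varepsilon$ is NP-hard, under randomized reductions, for both.*

We will often use the following inequality, obtained by maximizing over $\lambda$:

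$$1-e^{-\lambda}-\lambda f\le\psi(f)\qquad(\lambda\ge0,\ 0\le f\le1).\tag{3}$$

For the uniform law $F(x)=x$, bounding a maximum by a sum gives

$$2S(a,F)\le\|a\|^2,\qquad\text{while}\qquad 2\Psi(F)=\tfrac12.\tag{4}$$

Hence $\rho_*\le1/2$. In fact, requiring bijections has a strictly positive cost.

**Proposition 1.** $(1-e^{-2})/2\le\rho_*<0.499$.

**Proof.** Take $r=1$ and $a=e^{-U}$ with $U$ uniform on $[0,1]$. Then $\mathbb ES=\int_0^1\Lambda F$, where $\Lambda(x)=\min(1,\ln(1/x))$. By (3), $\mathbb ES+\Psi\ge\int_0^1(1-e^{-\Lambda})=(1-e^{-2})/2$. This number also equals $\mathbb Ea^2$, which proves the lower bound.

For the upper bound, let $F=0.27$ on $[0.2,0.27]$ and $F(x)=x$ elsewhere on $[0,1]$. Since $\psi'=\ln$, we have $2\Psi(F)\le\frac12-0.07^2\ln(1/0.27)$. Also

$$S(a,F)=\int_0^1\Big(1-\prod_k\big(1-F(a_k-x)\big)\Big)dx.$$

Insert the entries of $a$ in decreasing order. The first contributes at most $0.07^2$ to $2S-\|a\|^2$. A later entry contributes at most zero if it is at most $0.2$, and otherwise at most $0.07^2-2\int_0^{0.2}x^2dx<0$. Thus $\rho_*\le\frac12-0.07^2(\ln(1/0.27)-1)<0.499$. ■

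### 2.2 A tighter relaxation

In the scale of (1), the eigenvector relaxation of [1] has value $\frac1{n(m-1)}$ times the sum of the $n$ largest eigenvalues of the block matrix $(T_{ij})$, taken with zero diagonal blocks. This can exceed $\mathrm{opt}$ by any factor.

To see this, let $n=2d$ with $d\geq 2$ a power of two. Let half the sets be copies of the signed standard basis of $\mathbb R^d$, and the other half copies of a signed orthonormal Hadamard basis. Put $T_{ij}(u,v)=(1+\sqrt d\langle u,v\rangle)/(2d)$ between the halves and zero within them. Then $\mathrm{opt}\le1/d$. But the linear functions give the eigenvalue $m/(2\sqrt d)$ with multiplicity $d$, and the kernel has dimension at least $d$. The relaxed value is therefore at least $1/(4\sqrt d)$.

We use a different relaxation. A *track* is an element $C\in X_1\times\dots\times X_m$, with weight

$$w(C)=\frac1{m(m-1)}\sum_{i\ne j}T_{ij}(C(i),C(j)).$$

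A distribution $\mu$ on tracks is *balanced* if each $C(i)$ is uniform on $X_i$. The matrices $y_{ij}(u,v)=n\,\mu(C(i)=u,\ C(j)=v)$ are then doubly stochastic, and

$$\mathbb E_\mu w=\frac1{nm(m-1)}\sum_{i\ne j}\langle y_{ij},T_{ij}\rangle.\tag{5}$$

A uniformly random class of a full synchronization is balanced, so the maximum of (5) is at least $\mathrm{opt}$. This linear program has $n^m$ variables, but normalization makes it tractable.

**Proposition 2.** *Given a normalized input and arbitrary prices $p(u)$, one can maximize $w(C)-\sum_ip(C(i))$ within additive error $\varepsilon$ by examining $(mn)^{O(1/\varepsilon^3)}$ tracks.*

**Proof.** If $m\le8/\varepsilon$, examine all tracks. Otherwise divide $[m]$ into $\lceil8/\varepsilon\rceil$ groups of size at most $\varepsilon m/4$. Start from an optimal track and replace its coordinates one group at a time.

For the current track $C$ and group $H$, put $h_i=\frac1m\sum_{j\notin H}T_{ij}(\cdot,C(j))$ for $i\in H$. Estimate $h_i$ by the empirical mean $\hat h_i$ over $L=\lceil(16/\varepsilon)^2\rceil$ uniform indices $j\in[m]$, counting indices in $H$ as zero. Every summand has Euclidean norm at most one, so $\mathbb E\|\hat h_i-h_i\|_\infty\le L^{-1/2}$. Fix a sample for which these errors sum over $H$ to at most $|H|L^{-1/2}$.

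Replace each $C(i)$, $i\in H$, by a maximizer of $\frac2{m-1}\hat h_i(u)-p(u)$. The objective falls by at most

$$\frac{4|H|}{(m-1)\sqrt L}+\frac{|H|(|H|-1)}{m(m-1)},$$

where the second term accounts for pairs inside $H$. The total loss over all groups is at most $8/\sqrt L+\varepsilon/4\le\varepsilon$. The final track is determined by the $O(1/\varepsilon^3)$ sampled pairs $(j,C(j))$, so we may enumerate these. ■

**Proposition 3.** *For fixed $\varepsilon$ and normalized input, one can construct in polynomial time a sampler for a balanced $\mu$ with $\mathbb E_\mu w\ge\mathrm{opt}-3\varepsilon$.*

**Proof.** Let $g(C)\in\mathbb R^{mn}$ be the indicator of $C$ minus the constant $1/n$, so $\|g(C)\|^2\le m$. Put $\kappa=\varepsilon/m$ and $p_1=0$. For $t=1,\dots,L$, let $C_t$ be the output of Proposition 2 for prices $p_t$, and set $p_{t+1}=p_t+\kappa g(C_t)$.

The function $g$ averages to zero over the classes of an optimal synchronization. Hence $w(C_t)-\langle p_t,g(C_t)\rangle\ge\mathrm{opt}-\varepsilon$, and expanding the square gives

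$$0\le\|p_{L+1}\|^2\le2\kappa\sum_{t\le L}\big(w(C_t)-\mathrm{opt}+\tfrac32\varepsilon\big)\le5\kappa L.$$

The empirical law of the $C_t$ therefore has mean weight at least $\mathrm{opt}-\frac32\varepsilon$. Its marginals differ from $1/n$ by the entries of $p_{L+1}/(\kappa L)$, which are at most $\varepsilon/n$ in absolute value for $L=\lceil5mn^2/\varepsilon^3\rceil$. Scale this law by $1-\varepsilon$, and supply the missing marginal mass by a product measure of total mass $\varepsilon$. ■

Algorithm 1 rounds $\mu$. It uses a law $\nu$ on profiles and a *local rule* $z$, which assigns to each edge of a weighted bipartite graph a number in $[0,1]$ depending only on a neighborhood of fixed radius. Both are constructed in the next section and depend only on $\varepsilon$.

> **Algorithm 1** Synchronization by local auctions
>
> **Input:** a balanced distribution $\mu$ on tracks.
>
> 1. For each *slot* $s\in[n]$, draw a profile $(a_{s1},\dots,a_{sr})\sim\nu$ and tracks $C_{s1},\dots,C_{sr}\sim\mu$, all independently. Call each pair $e=(s,k)$ a *stub*.
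> 2. For each $i$, form the graph $G_i$ in which stub $e=(s,k)$ joins slot $s$ to object $C_e(i)$ with weight $a_e$. Apply the local rule to obtain numbers $z_e^i$.
> 3. Put $Z_i(s,u)=\sum_{k:\,C_{sk}(i)=u}z^i_{sk}$, and increase entries until $Z_i$ is doubly stochastic.
> 4. Independently for each $i$, draw $\sigma_i$ with $\mathbb P(\sigma_i(s)=u)=Z_i(s,u)$, using a Birkhoff decomposition.
>
> **Output:** the matchings $\tau_{ji}=\sigma_j\sigma_i^{-1}$.

## 3 Analysis of the rounding algorithm

A stub collects the reward for a pair of objects only if it wins both of them. We first find a good rule for a single set, and then show that wins in two sets are, asymptotically, nonnegatively correlated.

### 3.1 One set

Suppose that $\nu$ is exchangeable. Seen from a stub, $G_i$ looks locally like the following random tree $\mathbb T$. Start with a slot having $r$ edges, weighted by a profile from $\nu$, and call its first edge $e$. Every object has $\mathrm{Poisson}(r)$ child slots. Every child slot has a fresh profile, whose first entry weights the edge to its parent, and has $r-1$ child objects.

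**Proposition 4.** *For every $\varepsilon>0$ there are $r$, an exchangeable $\nu$, and a local rule $z$ given by a finite table, such that $z$ is a fractional matching on every possible $G_i$, and*

$$r\,\mathbb E_{\mathbb T}\big[2a_ez_e-a_e^2\big]\ge\rho_*-\varepsilon.\tag{6}$$

**Proof.** It suffices to prove (6) with $O(\varepsilon)$ in place of $\varepsilon$. Choose $r,\nu$ within $\varepsilon$ of the supremum in (2). Symmetrize $\nu$, spread its mass uniformly within the cells of a product grid of mesh at most $\varepsilon/r$, and make the cell masses rational. This changes the expression in (2) by $O(\varepsilon)$, uniformly in $F$. Now $\nu$ has a density bounded by some $M$.

*Equilibrium prices.* Given $F$, define the *bid*

$$\zeta=a_1-\max(0,\,a_2-\xi_2,\dots,a_r-\xi_r),\tag{7}$$

and let $\Gamma F(x)=\exp(-r\,\mathbb P(\zeta>x))$ on $[0,1]$. This is the distribution function of the largest among zero and $\mathrm{Poisson}(r)$ independent bids.

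The density of $\zeta$ is at most $M$. So $\Gamma$ maps into itself the compact convex set of nondecreasing $rM$-Lipschitz functions $F\colon[0,1]\to[0,1]$ with $F(1)=1$. It is continuous, because weak convergence of the prices implies weak convergence of the bids, whose distribution functions are uniformly Lipschitz. Schauder's theorem gives a fixed point $F=\Gamma F$.

Say that the first edge *wins* if $\zeta>\xi_1$. Equivalently, $a_1-\xi_1$ is positive and exceeds all other $a_k-\xi_k$. Ties have probability zero, so $r\,\mathbb E[(a_1-\xi_1)\mathbf 1_{\rm win}]=\mathbb ES(a,F)$. Since $\zeta$ and $\xi_1$ are independent, integration by parts gives

$$r\,\mathbb E[\xi_1\mathbf 1_{\rm win}]=\int_0^1x\,(-\ln F(x))\,dF(x)=\Psi(F).$$

Adding the two identities,

$$r\,\mathbb E[a_1\mathbf 1_{\rm win}]=\mathbb ES(a,F)+\Psi(F).\tag{8}$$

*The rule.* Consider a ball of even radius about an object, or of odd radius about a slot, and suppose it is a tree. Give the objects on its boundary independent prices with law $F$, and pass messages toward the center. A slot bids to its parent according to (7), using the prices of its children. An object quotes to its parent the largest among zero and its children's bids.

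At a central object, the winner is the edge with the strictly largest bid, if that bid is positive. At a central slot, it is the edge with the strictly largest weight minus price, if that difference is positive. For an edge $e$ at the center of a ball $B$, let $z_e(B)$ be its probability of winning, over the boundary prices. Put $z_e(B)=0$ if $B$ is not a tree.

For $e=\{s,u\}$ and an integer $D\ge1$, define

$$z_e=\min\big\{z_e(B(u,2D)),\ z_e(B(s,2D+1))\big\}.$$

The first term sums to at most one at each object, and the second sums to at most one at each slot. Thus $z$ is a fractional matching.

On $\mathbb T$, consider the nested balls $B(s,1)\subset B(u,2)\subset B(s,3)\subset\cdots$. In each of them, $e$ wins exactly when the bid of $s$ to $u$ exceeds the price of $u$ to $s$. Passing to the next ball replaces some boundary prices by prices computed from one more generation. These are again independent, with law $\Gamma F=F$.

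The numbers $z_e(B)$ along this sequence therefore form a bounded martingale, and for each of them $r\,\mathbb E[a_ez_e(B)]$ equals (8). Consecutive terms approach each other in $L^1$. For large $D$ we obtain $r\,\mathbb E[a_ez_e]\ge\mathbb ES+\Psi-\varepsilon$. Since $r\,\mathbb Ea_e^2=\mathbb E\|a\|^2$, this gives (6).

*A finite table.* Average the rule over each weight, uniformly within its grid interval. Set it to zero on neighborhoods exceeding a sufficiently large fixed size, and round its values down to rationals. These steps preserve the fractional matching constraints and cost $O(\varepsilon)$ in (6). ■

### 3.2 Two sets

The graphs $G_i$ and $G_j$ are built from the same tracks, and $\mu$ may correlate them in any way. The next result shows that this cannot hurt.

**Proposition 5.** *Let the local rule have radius $R$. If $y_{ij}(u,v)>0$, then every stub $e$ satisfies*

$$\mathbb E\big[z_e^iz_e^j\ \big|\ C_e(i)=u,\ C_e(j)=v\big]\ge\mathbb E_{\mathbb T}\big[2a_ez_e-a_e^2\big]-o(1)$$

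*as $n\to\infty$, at a rate depending only on $r$ and $R$.*

**Proof.** Write $y=y_{ij}$, and call $(C(i),C(j))$ the *label* of a stub with track $C$. The label of $e$ is $(u,v)$. All other labels are independent with law $P=y/n$, which has uniform marginals.

We explore the two neighborhoods of $e$ together. A *query* is a set $Q$ of labels, answered by revealing every hidden slot with a label in $Q$. A label $(p,q)$ can issue its row $\{p\}\times X_j$, its column $X_i\times\{q\}$, or its cross, the union of the two.

The stubs of the slot containing $e$ issue crosses, beginning with $e$. When a slot is found at the center of a cross, its other $r-1$ stubs issue crosses. When it is found in a row in any other way, they issue rows, and likewise for columns. Continue for $R$ generations.

Compare this with an ideal process that answers each query by $\mathrm{Poisson}(nrP(Q))$ new slots. Each has one label drawn from $P(\cdot\mid Q)$, a fresh profile, and $r-1$ fresh labels. Since $P(Q)\le2/n$, the expected number of queries and slots is bounded in terms of $r$ and $R$. Every query $Q$ after the first comes from a fresh label, so $\mathbb E\,P(Q\cap Q')\le4/n^2$ for each earlier query $Q'$.

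Suppose that the processes agree so far, with at most $L$ queries and revealed slots. The hidden slots of the real process are independent, conditioned only on avoiding the earlier queries. By Poisson approximation, the next answers can be coupled except with probability

$$O_{r,L}\Big(\frac1n+n\sum_{Q'\text{ earlier}}P(Q\cap Q')\Big).$$

This has expectation $O_{r,L}(1/n)$. Letting $L$ grow slowly, the processes agree with probability $1-o(1)$. With the same probability, no fresh label shares a coordinate with another revealed label, and no revealed stub lies in a query other than the one that found it or the one it issued. Both neighborhoods are then the trees produced by the exploration.

In the ideal process, let $\mathbb S$ consist of the root slot and all slots reached through centers of crosses, with their profiles and labels. To obtain the tree for $G_i$, attach $\mathrm{Poisson}(r(1-y(p,q)))$ independent branches of $\mathbb T$ at each object of $\mathbb S$ with label $(p,q)$. The tree for $G_j$ is obtained by the same recipe, independently. So the two trees are conditionally independent and identically distributed given $\mathbb S$. By Poisson superposition, each has the law of $\mathbb T$.

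The ideal value of $\mathbb E[z^i_ez^j_e]$ is therefore

$$\mathbb E\big[(\mathbb E[z_e\mid\mathbb S])^2\big]\ge\mathbb E\big[2a_e\mathbb E[z_e\mid\mathbb S]-a_e^2\big]=\mathbb E_{\mathbb T}[2a_ez_e-a_e^2],$$

because $a_e$ is determined by $\mathbb S$. ■

**Proof of Theorem 1.** Given the graphs, $\sigma_i$ and $\sigma_j$ are independent. Each of the $nr$ stubs passes through both $u$ and $v$ with probability $y_{ij}(u,v)/n$. For $n\ge n_0(\varepsilon)$, Propositions 4 and 5 give

$$\mathbb P(u\sim v)\ge\sum_e\mathbb E\big[z_e^iz_e^j\,\mathbf 1\{C_e(i)=u,\ C_e(j)=v\}\big]\ge(\rho_*-2\varepsilon)\,y_{ij}(u,v).\tag{9}$$

Combine this with (5) and Proposition 3, and rescale $\varepsilon$.

If $n<n_0$, treat the $n!$ bijections $[n]\to X_i$ as objects, with normalized rewards $\frac1{n\cdot n!}\sum_sT_{ij}(\sigma(s),\sigma'(s))$. Proposition 2, with zero prices and accuracy $\varepsilon/n_0!$, finds a full synchronization of value at least $\mathrm{opt}-\varepsilon$.

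For the partial problem, classes with fewer than $\varepsilon m$ objects contribute at most $\varepsilon$ to (1), and there are at most $n/\varepsilon$ other classes. Pad every set to $\lceil n/\varepsilon\rceil$ objects with dummies of zero reward. The large classes extend to a full synchronization of the padded input. Proposition 3, with accuracy of order $\varepsilon^2$, thus gives a balanced $\mu$ for which the right side of (5), with the original $n$ in the denominator, is at least $\mathrm{opt}^\circ-2\varepsilon$.

Draw tracks from $\mu$ until all objects are covered, letting each track form a class from its objects not yet covered. The first track through $u$ or $v$ passes through both with probability $y/(2-y)$, where $y=y_{ij}(u,v)$. This function is convex, 2-Lipschitz on $[0,1]$, and zero at zero. The coefficients $T_{ij}(u,v)/(nm(m-1))$ sum to at most one. By Jensen's inequality, the expected value is at least $\mathrm{opt}^\circ/(2-\mathrm{opt}^\circ)-4\varepsilon$. ■

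For fixed $m$, we can maximize (5) exactly for any nonnegative rewards. Then (9) gives the first ratio in Theorem 3, using exhaustive search if $n<n_0$. Padding each set to $mn$ objects and using $y/(2-y)\ge y/2$ gives the second.

## 4 Hardness

### 4.1 A covering problem

We use the following consequence of the PCP and parallel repetition theorems [22, 23]. For every $\omega>0$ there are alphabets $\Sigma,\Sigma'$ for which this problem is NP-hard. The input is a biregular simple bipartite graph on $U\cup V$, with a map $\pi_{uv}\colon\Sigma\to\Sigma'$ on each edge. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\omega$.

The next statement is essentially due to Feige [18]; see also [19]. We prove it in the form we need.

**Proposition 6.** *For every $\varepsilon>0$ there is $K$ such that the following is NP-hard. The input is a family $\mathcal A$ of subsets of a set $J$, all of the same size $\Delta$, with each element in at most $K/2$ of them. With $q=|J|/\Delta$, one must distinguish:*

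- *YES: some $q$ members of $\mathcal A$ partition $J$;*
- *NO: for every $\lambda\ge0$, any $\lambda q$ members cover at most $(1-e^{-\lambda}+\varepsilon)|J|$ elements.*

**Proof.** Choose $h$ large, and then $\omega\le1/h$ small. We may assume that the degree of $V$ is at least $h$, since otherwise more than a fraction $\omega$ of the edges can be satisfied.

An element of $J$ consists of a vertex $v\in V$, distinct neighbors $u_1,\dots,u_h$, and a function $f\colon\Sigma'\to[h]$. For $(u,\alpha)\in U\times\Sigma$, the set $A_{u,\alpha}$ contains this element if $u=u_l$ and $f(\pi_{uv}(\alpha))=l$ for some $l$. All sets have size $|J|/|U|$, so $q=|U|$, and we can take $K=2h|\Sigma|$. A labeling that satisfies all edges gives a partition.

In the other case, select $\lambda q$ sets. We may assume $\lambda\le\ln(1/\varepsilon)$. The selection gives each $u$ a list of labels. For random $(v,u_1,\dots,u_h)$, the total length $N$ of the $h$ lists has mean $\lambda h$. It exceeds $N_0=3h\ln(1/\varepsilon)/\varepsilon$ with probability at most $\varepsilon/3$.

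Say there is a *clash* if labels from two different lists have the same projection. The probability of a clash with $N\le N_0$ is at most $h^2N_0^2\omega$. Otherwise, labeling each $u$ at random from its list, and each $v$ by projecting from a random neighbor, would satisfy more than a fraction $\omega$ of the edges.

Without a clash, a random $f$ gives an uncovered element with probability at least $(1-1/h)^N$. By Jensen's inequality, the uncovered fraction is at least $(1-1/h)^{\lambda h}-\varepsilon/3-h^2N_0^2\omega\ge e^{-\lambda}-\varepsilon$. ■

In the NO case, select each $A$ independently with probability $\lambda_A$. Concavity of $1-e^{-\lambda}$ gives

$$\frac1{|J|}\sum_{x\in J}\Big(1-\prod_{A\ni x}(1-\lambda_A)\Big)\le1-\exp\Big(-\frac1q\sum_A\lambda_A\Big)+\varepsilon.\tag{10}$$

### 4.2 From covers to matchings

Take $b\ge|J|$, large also in terms of $\varepsilon$ and $K$. Let each $X_i$ be a copy of $J\times[b]$, so $n=|J|b\le b^2$. Give each $A\in\mathcal A$ a supply of $B=\Delta b$ *candidates*. Independently for every $i$ and $A$, send the candidates of $A$ to $A\times[b]\subseteq X_i$ by a uniformly random bijection.

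Each candidate is now a track, and there are at most $Kn/2$ of them. Let $W_{ij}(u,v)$ be the number of candidates through both $u$ and $v$, divided by $K$. Write $\mathrm{val}_W$ for (1) with rewards $W$. In the YES case, the candidates of the partitioning sets form a full synchronization with $\mathrm{val}_W\ge1/K$.

For any partial synchronization, let $o_{st}$ be the number of objects shared by class $s$ and candidate $t$, divided by $m$. Then

$$K\,\mathrm{val}_W\le\frac m{m-1}\cdot\frac1n\sum_{s,t}o_{st}^2.\tag{11}$$

Put $\delta=\varepsilon/K$ and $a_{st}=o_{st}\mathbf 1\{o_{st}\ge\delta\}$. Regard each class as a slot with profile $a_s=(a_{st})_t$. For any array $a$, let $M_i(a)$ be the maximum weight of a matching between the slots and $X_i$, where the pair $(s,u)$ has weight $\max_{t\ni u}a_{st}$.

**Proposition 7.** *Let $\gamma=\delta^4/5$ and $m\ge5/\gamma$. With probability tending to one as $b\to\infty$, the following holds for every partial synchronization. The array $a$ has at most $n/\delta$ nonzero rows, each with at most $2/\delta$ nonzero entries, and*

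$$\sum_{s,t}o_{st}^2\le\frac2m\sum_iM_i(a)-\sum_s\|a_s\|^2+3\varepsilon n.\tag{12}$$

**Proof.** Two candidates meet in a given $X_i$ with probability at most $1/B$. The probability that some two meet in more than $\gamma m$ sets is at most $(Kn)^2(2B^{-\gamma})^m=O(1/B)$. Assume that no two do.

Let $h_s$ be the size of class $s$ divided by $m$, so $\sum_sh_s=n$. A nonzero row has $h_s\ge\delta$, so there are at most $n/\delta$ such rows. By inclusion–exclusion, any $l$ candidates satisfy $\sum_to_{st}\le1+\gamma l^2/2$. Taking $l=\lfloor2/\delta\rfloor+1$ shows that a row has at most $2/\delta$ nonzero entries. Also $\sum_to_{st}\le Kh_s$, so the discarded entries contribute at most $\delta Kn=\varepsilon n$ to the left side of (12).

Next, $\|a_s\|^2$ is the average over $i$ of $\sum_{t\ni u}a_{st}$, where $u$ is the object of class $s$ in $X_i$, and the sum is zero if there is none. This sum exceeds its largest term by at most the number of pairs of retained candidates meeting at $u$. For a nonzero row, the average excess is at most $2\gamma/\delta^2\le\varepsilon h_s$.

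Therefore $Q=\sum_s\|a_s\|^2$ satisfies $Q\le\frac1m\sum_iM_i(a)+\varepsilon n$. Apply this to the first term of $Q=2Q-Q$, and add the discarded entries. ■

### 4.3 Interpolation

It remains to bound $M_i(a)$, although the synchronization may combine candidates into slots in any way it likes. We do so by gradually replacing the objects with independent prices.

**Proposition 8.** *In the NO case, for large $b$, every fixed array $a$ with entries in $[0,1]$ and every $F$ satisfy*

$$\mathbb EM_i(a)\le\sum_sS(a_s,F)+n\Psi(F)+3\varepsilon n.$$

**Proof.** We match the slots to *goods* of two kinds.

- A *real good* of type $x\in J$ takes one uniformly random unused candidate of each $A\ni x$. Its weight for slot $s$ is the largest $a_{st}$ among those candidates.
- A *private good* of type $A$ takes one uniformly random unused candidate $t$ of $A$ and an independent price $\xi$ with law $F$. Its weight for slot $s$ is $(a_{st}-\xi)_+$.

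Let $\phi(g,g')$ be the expected maximum matching weight with $g_x$ real goods of type $x$ and $g'_A$ private goods of type $A$. The order in which the goods are created does not matter. Set $\phi=0$ if the demand for some $A$ exceeds $B$. Then $0\le\phi\le Kn$, and taking all $g_x=b$ and $g'=0$ gives $\mathbb EM_i(a)$.

Put $b'=(1-\varepsilon)b$. For $\theta\in[0,1]$, take independent counts

$$g_x\sim\mathrm{Poisson}(\theta b'),\qquad g'_A\sim\mathrm{Poisson}((1-\theta)\Delta b'),$$

and let $\Phi(\theta)=\mathbb E\phi(g,g')$. The demand for each $A$ is $\mathrm{Poisson}((1-\varepsilon)B)$. So every $A$ has an unused candidate, except with probability at most $|\mathcal A|e^{-\varepsilon^2B/2}$. All other factors are polynomial in $b$, so this event contributes $o(1)$ below, uniformly in $a$ and $F$. Differentiating the Poisson probabilities gives

$$\Phi'(\theta)=b'\,\mathbb E\Big[\sum_xI_x-\Delta\sum_AI'_A\Big]+o(1),\tag{13}$$

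where $I_x$ and $I'_A$ are the expected gains from one more good of the indicated type, given the current goods.

Fix the current goods, and let $\ell_s\ge0$ be the loss in maximum weight when slot $s$ is deleted. A new good with weights $(w_s)$ raises the maximum by exactly $\max_s(w_s-\ell_s)_+$. Put $\zeta_t=\max_s(a_{st}-\ell_s)_+\in[0,1]$. A real good thus gains the largest $\zeta_t$ among its candidates, and a private good gains $(\zeta_t-\xi)_+$.

Let $\lambda_A(p)$ be the fraction of unused candidates of $A$ with $\zeta_t>p$, and let $\Lambda(p)=\frac1q\sum_A\lambda_A(p)$. By (10),

$$\sum_xI_x=\int_0^1\sum_x\Big(1-\prod_{A\ni x}(1-\lambda_A(p))\Big)dp\le|J|\int_0^1\big(1-e^{-\Lambda(p)}+\varepsilon\big)\,dp.$$

Since $\Delta q=|J|$, we also have

$$\Delta\sum_AI'_A=|J|\int_0^1\Lambda(p)F(p)\,dp.$$

Inequality (3) now turns (13) into $\Phi'(\theta)\le n\Psi(F)+\varepsilon n+o(1)$.

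At $\theta=0$ all goods are private. Letting every slot take its best good, regardless of conflicts, shows that $\Phi(0)\le\sum_sS(a_s,F)$. At $\theta=1$, all $g_x$ are at most $b$ except with exponentially small probability. On average $\varepsilon n+o(1)$ real goods are then missing, each worth at most one. Thus $\Phi(1)\ge\mathbb EM_i(a)-\varepsilon n-o(1)$. Integrating the bound on $\Phi'$ proves the claim. ■

### 4.4 Completing the reductions

**Proof of Theorem 2.** Take $m=n^2$, and consider the NO case. The arrays in Proposition 7 have entries in $\frac1m\mathbb Z$, so there are $e^{O(n\log n)}$ of them once zero rows are removed. For each array, the $M_i(a)\in[0,n]$ are independent and identically distributed. By Hoeffding's inequality and a union bound, with high probability $\frac1m\sum_iM_i(a)\le\mathbb EM_1(a)+\varepsilon n$ for all of them.

Propositions 7 and 8 then give, for every partial synchronization and every $F$,

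$$\frac1n\sum_{s,t}o_{st}^2\le\frac1n\sum_s\big(2S(a_s,F)-\|a_s\|^2\big)+2\Psi(F)+11\varepsilon.\tag{14}$$

With uniform $F$, the right side is at most $\frac12+11\varepsilon$, by (4). A full synchronization has exactly $n$ slots. Taking $\nu$ to be the empirical law of their profiles and minimizing over $F$ bounds its left side by $\rho_*+11\varepsilon$.

It remains to replace $W$ by permutation matrices. Let $d(u)\in[\frac12,1]$ be one minus the row sum of $W_{ij}$ at $u$. This depends only on the element of $J$ underlying $u$. The matrix $W_{ij}+dd^\top/\sum_ud(u)$ is doubly stochastic, and the added entries are at most $2/n$. Independently for $i<j$, draw a permutation matrix $T_{ij}$ with this mean.

For a fixed synchronization, $\mathrm{val}_T$ is an average of $\binom m2$ independent variables in $[0,1]$. There are at most $(mn)^{mn}=e^{o(m^2)}$ synchronizations. So with high probability $|\mathrm{val}_T-\mathrm{val}_W|\le\varepsilon/K$ for all of them.

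In the YES case this gives $\mathrm{opt}\ge(1-\varepsilon)/K$. In the NO case, (11) and (14) give $\mathrm{opt}\le(\rho_*+13\varepsilon)/K$ and $\mathrm{opt}^\circ\le(\frac12+13\varepsilon)/K$. Set $v_0=(1-\varepsilon)/K$ and rescale $\varepsilon$. ■

**Proof of Theorem 3.** The algorithms were given in Section 3. For hardness, use the rewards $W$ and a fixed $m\ge\max(5/\gamma,\,4K^2/\varepsilon^2)$.

In the NO case, (10) shows that a fixed family of $\lambda n$ candidates covers, in expectation, at most $(1-e^{-\lambda}+\varepsilon)mn$ of all the objects. Expose the bijections one value at a time. There are at most $mKn/2$ steps, and each changes the conditional expected coverage by at most two. By Azuma's inequality, the coverage exceeds its mean by $\varepsilon mn$ with probability at most $e^{-\varepsilon^2mn/(4K)}\le e^{-Kn}$. With high probability, this happens for none of the at most $2^{Kn/2}$ families.

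Given a partial synchronization, put $\bar a_t=\max_sa_{st}$ and $\Lambda(p)=|\{t:\bar a_t>p\}|/n$. Then

$$\frac1m\sum_iM_i(a)\le\frac1m\sum_i\sum_{u\in X_i}\max_{t\ni u}\bar a_t\le n\int_0^1\big(1-e^{-\Lambda(p)}+2\varepsilon\big)\,dp,$$

while $\sum_s\|a_s\|^2\ge\sum_t\bar a_t^2=2n\int_0^1p\,\Lambda(p)\,dp$. By (12) and (3),

$$\frac1n\sum_{s,t}o_{st}^2\le2\int_0^1\psi(p)\,dp+7\varepsilon=\frac12+7\varepsilon.$$

Thus (11) gives $\mathrm{opt}\le\mathrm{opt}^\circ\le(\frac12+O(\varepsilon))/K$. In the YES case, both optima are at least $1/K$. ■

## 5 Conclusions

Whenever some consistent system of permutations keeps a fixed positive fraction of the pairwise matches, an efficient algorithm keeps essentially $\rho_*$ times as many, with no assumption on the errors. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no larger constant works for every such fraction. Allowing unmatched objects raises the threshold to exactly $1/2$.

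Several questions remain open. We have only bounded the numerical value of (2), and the degree of the running time grows with $1/\varepsilon$. Our hard instances have small constant optimum, so they do not determine the best guarantee at each given value of $\mathrm{opt}$, or the best ratio for minimizing the Hamming loss. For full synchronization with large fixed $m$, we locate the best ratio only between $\rho_*$ and $1/2$.
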